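\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemma*}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Which powers of a matrix-valued kernel\\ can be positive definite?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

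\begin{abstract}
In this paper we determine which sets of integers occur as the set of exponents $n$ for which the
pointwise matrix power $k^n$ of a symmetric positive definite kernel $k$ is again positive definite.
Every set containing $1$ occurs, already for smooth, translation invariant, uncoupled $2\times2$
kernels. We locate the exact amount of smoothness at which this freedom ends: it persists in every
regular Denjoy--Carleman class that is not quasi-analytic, whereas in the quasi-analytic ones only
the finite sets and $\N$ occur, and $\N$ only for kernels with commuting values. For separable
kernels built from fixed analytic scalar kernels we show that a single positive definite power $k^n$
forces the coefficient matrices to lie within $O(\log n/n)$ of commuting matrices, and that this
rate is optimal. Finally, we discuss uncoupled Mat\'ern, Wendland and Gaussian kernels.
\end{abstract}

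\section{Introduction}

Matrix-valued kernels are used to approximate or learn functions with several dependent components,
see e.g.\ \cite{ARL}. For scalar-valued kernels, taking powers is one of the basic ways to produce new
positive definite kernels. Wittwar, Santin and Haasdonk \cite{WSH} observed that this fails for
matrix powers: they gave an uncoupled kernel, built from two Gaussians, whose square is indefinite.
They also showed that all powers are positive definite if the values of the kernel commute. We ask
what lies between these two cases. Can the cube be positive definite if the square is not? Which
sets of exponents are possible? How close to commutative must a kernel be if one high power is
positive definite? We answer the first two questions by a classification
(Corollary~\ref{cor:class}) and the third by a bound of optimal order (Theorems~\ref{thm:stable} and
\ref{thm:sharp}).

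Blockwise products and powers of positive semi-definite matrices have been studied for commuting
blocks \cite{Ch,GK}, and the exponents that preserve positivity for all matrices of a given size
were found in \cite{GKR}. The closest earlier work known to us is that of Damase and Khare
\cite[Theorems 1.3 and 1.5]{DK}. They prove that positive semi-definite $A,B$ commute if the
coefficient of $t$ in $(A+tB)^n$ is positive semi-definite for infinitely many $n$, that finitely
many $n$ do not suffice, and they extend this to operators. Their theorem contains our
Theorem~\ref{thm:rigid} for the kernel $k(x,y)=A+xyB$. For general kernels, Taylor coefficients of
$k^n$ of a fixed order do not detect the failure of commutativity (Remark~\ref{rem:fixed}), so a
different argument is needed. We are not aware of earlier results on the possible exponent sets, on
the smoothness threshold or on the optimal rate.

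The paper has four further parts and a short conclusion. Section~\ref{sec:def} fixes the notions we
use. In Section~\ref{sec:real} we construct uncoupled kernels with a prescribed exponent set.
Section~\ref{sec:rigid} treats quasi-analytic kernels, completes the classification and derives the
quantitative bounds. Some standard kernels are examined in Section~\ref{sec:ex}.

\section{Powers of matrix-valued kernels}\label{sec:def}

Throughout, $\N=\{1,2,\dots\}$ and $\Omega\subset\R^d$ is open and connected. We write $\|\cdot\|$
for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $[A,B]=AB-BA$, and
$A\succeq B$ if $A-B$ is positive semi-definite. The matrix analysis we need can be found in
\cite{Bh}. In particular we use the L\"owner--Heinz inequality: $A\succeq B\succeq0$ implies
$A^\theta\succeq B^\theta$ for $0<\theta\le1$.

\begin{definition}[Kernels]
A \emph{kernel} is a map $k:\Omega\times\Omega\to\R^{m\times m}$ with $k(x,y)=k(y,x)^T$. It is
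\emph{symmetric} if also $k(x,y)=k(y,x)$. It is \emph{positive definite} (p.d.) if all Gramians
$(k(x_i,x_j))_{i,j}$ are positive semi-definite, and \emph{strictly} so (s.p.d.) if they are positive
definite for distinct points. Following \cite{WSH}, a kernel $k=\sum_{i=1}^pk_iQ_i$ with
scalar-valued kernels $k_i$ and symmetric matrices $Q_i$ is called \emph{separable}, and
\emph{uncoupled} if such a representation exists with $\rank\sum_iQ_i=\sum_i\rank Q_i$.
\end{definition}

Separable kernels are symmetric. An even function $h$ on $\Z$ or $\R^d$ is called p.d.\ if $h(x-y)$
is a p.d.\ kernel. By the Schur product theorem, multiplication by a scalar-valued p.d.\ kernel
preserves positive definiteness.

\begin{definition}[Exponent set]
For a symmetric p.d.\ kernel $k$ let $k^n(x,y):=k(x,y)^n$. The \emph{exponent set} of $k$ is
\[
 S(k):=\{n\in\N \mid k^n\text{ is p.d.}\}.
\]
We call $k$ \emph{commutative} if any two of its values commute.
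\end{definition}

Always $1\in S(k)$. By \cite[Theorem 3.9 and Corollary 3.10]{WSH}, $k$ is commutative if and only if
it is uncoupled with $Q_iQ_j=0$ for $i\ne j$, and in this case $S(k)=\N$. To describe the role of
smoothness we use the following classical scale.

\begin{definition}[Smoothness classes]
A \emph{weight} is a non-decreasing function $\omega:\N\to[1,\infty)$ which is regular in the sense
that $\log\omega(\ell)/\log\ell$ has a limit in $[0,\infty]$. A smooth function $f$ on an open set is
of class $\cC_\omega$ if on each compact subset there is a constant $C$ such that
\[
 \|\partial^\gamma f\|\le\big(C\ell\,\omega(\ell)\big)^\ell\quad\text{whenever }|\gamma|=\ell\ge1.
\]
The weight is \emph{quasi-analytic} if $\sum_\ell1/(\ell\,\omega(\ell))=\infty$.
\end{definition}

The weight $\omega=1$ gives the real-analytic functions, which belong to every class. The Gevrey
weights $\ell^a$, $a>0$, are not quasi-analytic, and $(1+\log\ell)^a$ is quasi-analytic exactly for
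$a\le1$. By regularity, every quasi-analytic weight satisfies
\begin{equation}\label{eq:subpoly}
 \omega(\ell)=\ell^{o(1)}.
\end{equation}
For the next theorem see \cite[Section 1.3]{Ho}. The multivariate statement follows from the
univariate one by restricting to segments and by taking tensor products.

\begin{theorem}[Denjoy--Carleman]\label{thm:DC}
If $\omega$ is quasi-analytic, a function of class $\cC_\omega$ on a connected open set is zero as
soon as its Taylor series at one point is zero. Otherwise there are non-zero functions of class
$\cC_\omega$ on $\R^d$ with arbitrarily small support.
\end{theorem}

\section{Uncoupled kernels with a prescribed exponent set}\label{sec:real}

In this section we fix any two matrices that are uncoupled but not orthogonal, i.e.
\begin{equation}\label{eq:pair}
 Q_1,Q_2\succeq0,\qquad\rank(Q_1+Q_2)=\rank Q_1+\rank Q_2,\qquad Q_1Q_2\ne0.
\end{equation}
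Such pairs exist for all $m\ge2$. Both matrices vanish on the null space of $Q:=Q_1+Q_2$, so we may
discard this space and assume $Q\succ0$. Since $Q_1Q^{-1}+Q_2Q^{-1}=I$, the matrix $\Pi:=Q_1Q^{-1}$
is the projection onto $\ran Q_1$ along $\ran Q_2$. It is not an orthogonal projection, hence
$\|\Pi\|>1$ and $[Q,Q_1]\neq0$.

The construction rests on a sequence of thresholds that distinguishes every exponent from the next.
That it is non-decreasing is the L\"owner--Heinz inequality; for related equality cases see
\cite{Hi}.

\begin{lemma}[Strictly increasing thresholds]\label{lem:g}
Let $g_n:=\|Q^{-n/2}Q_1^nQ^{-n/2}\|^{1/n}$, which is the least $g\ge 0$ with $Q_1^n\preceq(gQ)^n$.
Then $1=g_1<g_2<\cdots$ and $g_\infty:=\sup_ng_n<\infty$.
\end{lemma}

\begin{proof}
Clearly $g_n\le\|Q^{-1}\|\|Q_1\|$. As $Q^{-1/2}Q_1Q^{-1/2}$ is similar to $\Pi$, we have $g_1=1$,
while $g_2=\|\Pi\|>1$. Let $n\ge2$ and assume $g_n>1$. Put $g:=g_{n+1}$, $X:=(gQ)^{n+1}$,
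$Y:=Q_1^{n+1}$ and $\theta:=n/(n+1)$. Then
\[
 (gQ)^n-Q_1^n=X^\theta-Y^\theta
 =\frac{\sin\pi\theta}{\pi}\int_0^\infty\big((Y+tI)^{-1}-(X+tI)^{-1}\big)t^\theta\,dt .
\]
The integrand is positive semi-definite because $Y\preceq X$, so $g_n\le g$. If $g_n=g$, the left
hand side has a null vector $v\ne0$, and then $(Y+tI)^{-1}v=(X+tI)^{-1}v$ for all $t>0$. Comparing
partial fractions, we find a common eigenvector $u$ of $X$ and $Y$ with the same eigenvalue. Thus
$Q_1u=gQu$, and $g>1$ is an eigenvalue of the projection $\Pi^T$, which is impossible.
\end{proof}

We first solve the problem on $\Z$. For each unwanted exponent $N$ we use a long sequence of small
amplitude. Its powers below $N$ are p.d.\ by the choice of a threshold, and its powers above $N$ are
too small to matter. Let $\delta_0$ denote the indicator function of $\{0\}\subset\Z$.

\begin{lemma}[Construction on the integers]\label{lem:lattice}
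Let $1\in S\subset\N$ and $n_0:=\sup S\le\infty$. There are $\eta>0$ and even sequences
$a,b:\Z\to[0,\infty)$ such that $c:=aQ+bQ_1$ has the following properties.
\begin{itemize}
\item[i)] $c(0)=Q$ and $c(1)=b(1)Q_1$ with $b(1)>0$.
\item[ii)] $a-\eta\delta_0$ and $a+b-\eta\delta_0$ are p.d., and so is $c^n-\eta\delta_0Q^n$ for
all $n\in S$.
\item[iii)] $c^n$ is not p.d.\ if $n\notin S$ and $n<n_0$.
\item[iv)] If $n_0<\infty$, then $a,b$ have finite support and
$c(1)^{n_0+1}\not\preceq c(0)^{n_0+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
The Fej\'er sequence $\tau_L(j):=\max\{1-|j|/L,0\}$, $L\in\N$, is p.d. Let $\chi_t(j):=1$ for even
$j$ and $\chi_t(j):=t$ for odd $j$. Since $\chi_t(j)=\frac{1+t}2+\frac{1-t}2(-1)^j$, it is p.d.\ for
$0\le t\le1$. For $N\in\cI:=\{1\}\cup\{N\in\N\setminus S\mid N<n_0\}$ and $t\geq0$ we define
\[
 v_{N,t}:=\theta_N\big(\tau_{L_N}\chi_{\beta_Nt}-\delta_0\big)
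\]
with the following parameters. For $N=1$ let $\beta_1:=1/g_{n_0}$, $\theta_1:=1-2\eta$ with
$0<\eta<1/2$, and $L_1\ge2$. If $n_0<\infty$, Lemma~\ref{lem:g} allows us to require
\begin{equation}\label{eq:first}
 \theta_1(1-1/L_1)\,\beta_1\,g_{n_0+1}>1.
\end{equation}
For $N\ge2$ let $\beta_N:=1/g_{N-1}$ and $\theta_N:=L_N^{-2/(2N+1)}$, and take $L_N$ so large that
\begin{gather}
 \theta_N\le2^{1-N}\eta,\qquad 2L_N(\theta_Ng_\infty)^{N+1}\le2^{1-N}\eta,\label{eq:small}\\
 1+\sum_{j}(-1)^jv_{N,g_N}(j)^N<0.\label{eq:neg}
\end{gather}
This is possible. Indeed, as $L_N\to\infty$ we have $L_N\theta_N^{N+1}\to0$ and
$L_N\theta_N^N\to\infty$, and the sum in \eqref{eq:neg} is asymptotic to
$L_N\theta_N^N\big(1-(g_N/g_{N-1})^N\big)/(N+1)$, which tends to $-\infty$ by Lemma~\ref{lem:g}.
Testing with the vector $((-1)^j)_j$, we see from \eqref{eq:neg} that the Gramian of
$\delta_0+v_{N,g_N}^N$ on $\{1,\dots,M_N\}$ is not positive semi-definite for some $M_N\ge L_N$.

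We now place these sequences on different scales. Let $M_1:=L_1$ and
$D_N:=\prod_{N'\in\cI,\,N'<N}M_{N'}$, and set
\[
 f_t(0):=1,\qquad f_t(D_Nj):=v_{N,t}(j)\quad(N\in\cI,\ 0<|j|<M_N),
\]
and $f_t:=0$ elsewhere. This is well defined as the intervals $[D_N,D_NM_N)$ are disjoint. We can
write $f_t=a+tb$ with even sequences $a,b\ge0$ of disjoint support. Properties i) and iv) follow from
$b(1)=\theta_1(1-1/L_1)\beta_1$ and \eqref{eq:first}.

We claim that
\begin{equation}\label{eq:claim}
 f_t^n-\eta\delta_0\text{ is p.d.\ for }n\in S\text{ and }0\le t\le g_n.
\end{equation}
If $N=1$ or $N>n$, then $\beta_Nt\le1$. Hence
$v_{N,t}^n+\theta_N^n\delta_0=(\theta_N\tau_{L_N}\chi_{\beta_Nt})^n$ is p.d., and so is
$v_{N,t}^n+\theta_N\delta_0$. In the remaining case $2\le N<n$ we have
$|v_{N,t}|\le\theta_Ng_\infty\le1$, so $\sum_j|v_{N,t}(j)|^n\le2^{1-N}\eta$ by \eqref{eq:small}, and
$v_{N,t}^n+2^{1-N}\eta\delta_0$ is p.d.\ by diagonal dominance. Moving a p.d.\ sequence to the subgroup
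$D_N\Z$ and extending it by zero keeps it p.d. Summation over $N$ gives \eqref{eq:claim}, because
$\theta_1+\sum_{N\ge2}2^{1-N}\eta=1-\eta$.

Finally, $ab=0$ gives $c^n=a^nQ^n+b^nQ_1^n$ and $f_t^n=a^n+t^nb^n$. Write the eigenvalues of
$Q^{-n/2}Q_1^nQ^{-n/2}$ as $t_1^n,\dots,t_m^n$ with $t_i\ge0$, so that $\max_it_i=g_n$. In an
orthonormal eigenbasis of this matrix,
\[
 Q^{-n/2}c^nQ^{-n/2}=\diag(f_{t_1}^n,\dots,f_{t_m}^n).
\]
Thus ii) follows from \eqref{eq:claim}, and iii) follows from the Gramian of $f_{g_n}^n$ on
$\{D_n,2D_n,\dots,M_nD_n\}$.
\end{proof}

It remains to pass from $\Z$ to $\R^d$:

\begin{theorem}[Every exponent set occurs]\label{thm:real}
Let $Q_1,Q_2$ satisfy \eqref{eq:pair}, let $1\in S\subset\N$ and let $\omega$ be a weight. Assume that
$S$ is finite or that $\omega$ is not quasi-analytic. Then there are translation invariant s.p.d.\
kernels $k_1,k_2$ of class $\cC_\omega$ on $\R^d$ such that $k=k_1Q_1+k_2Q_2$ is not commutative and
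$S(k)=S$.
\end{theorem}

\begin{proof}
For a sequence $h$ and a function $\psi$ on $\R^d$ let $h*\psi:=\sum_jh(j)\psi(\cdot-je_1)$. If $h$
is p.d.\ with finite support and $\psi$ is a scalar p.d.\ Schwartz function, then $h*\psi$ is p.d.,
since its Fourier transform is $\hat\psi(\xi)\sum_jh(j)e^{-ij\xi_1}\succeq0$. If $\psi$ has compact
support, this extends to all p.d.\ $h$ by considering $\tau_Lh$ and letting $L\to\infty$.

Take $a,b,c$ from Lemma~\ref{lem:lattice} and, for an even function $\psi$ chosen below, put
\[
 k_1(x,y):=((a+b)*\psi)(x-y),\qquad k_2(x,y):=(a*\psi)(x-y),
\]
so that $k(x,y)=(c*\psi)(x-y)$. In both cases below $\hat\psi$ is continuous, non-negative and not
zero, so $\psi$ is s.p.d.\ \cite[Chapter 6]{We}. By ii), $k_i(x,y)-\eta\psi(x-y)$ is p.d., and hence
$k_i$ is s.p.d.

Let $S$ be infinite. By Theorem~\ref{thm:DC} there is a real $u$ of class $\cC_\omega$, supported in
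$\{\|x\|\le1/8\}$, with $\int u^2=1$. Let $\psi$ be the convolution of $u$ with $u(-\,\cdot)$. It is
of class $\cC_\omega$, it satisfies $\psi(0)=1$, and the translates $\psi(\cdot-je_1)$ have disjoint
supports. Therefore $(c*\psi)^n=c^n*\psi^n$, and this function equals $c(j)^n$ at $je_1$. Now ii) and
iii) give $S(k)=S$, and i) shows that $k$ is not commutative.

Let $S$ be finite. We take $\psi(x):=e^{-\varepsilon\|x\|^2}$ with large $\varepsilon$, so that
$k_1,k_2$ are analytic. For integers $j_1,\dots,j_n$ with mean $\bar\jmath$,
\[
 \prod_{l=1}^n\psi(x-j_le_1)=\psi(x-\bar\jmath e_1)^n
 \exp\Big(-\varepsilon\sum_{l=1}^n(j_l-\bar\jmath)^2\Big),
\]
and the last sum is at least $1/2$ unless all $j_l$ are equal. The Fourier transform of $(c*\psi)^n$,
which is a real symmetric matrix, therefore equals
\[
 \widehat{\psi^n}(\xi)\Big(\sum_jc(j)^ne^{-ij\xi_1}+O(e^{-\varepsilon/2})\Big)
\]
uniformly in $\xi$. For $n\in S$ the sum is $\succeq\eta Q^n$ by ii), so $S\subset S(k)$ for large
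$\varepsilon$. Since $k(ie_1,je_1)\to c(i-j)$ as $\varepsilon\to\infty$, the finitely many failures of
positivity in iii) and iv) persist for large $\varepsilon$. In particular
$k(e_1,0)^{n_0+1}\not\preceq k(0,0)^{n_0+1}$. If $k^n$ were p.d.\ for some $n>n_0$, its Gramian on
$\{0,e_1\}$ would give $k(e_1,0)^n\preceq k(0,0)^n$. As the values of $k$ are positive semi-definite,
this contradicts the L\"owner--Heinz inequality. Hence $S(k)=S\ne\N$, and so $k$ is not commutative.
\end{proof}

\section{Quasi-analytic kernels}\label{sec:rigid}

We now show that the assumption on $S$ and $\omega$ in Theorem~\ref{thm:real} is necessary. To this
end we evaluate the Taylor series of $k$ at complex points $(z,\bar z)$. For a function $F$ on an
open subset of $\CC^d$ and a unit vector $v\in\CC^d$, let $\partial F$ and $\db F$ be the Wirtinger
derivatives of $\zeta\mapsto F(z+\zeta v)$ at $\zeta=0$, and let
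\[
 \cJ(F):=\begin{pmatrix}F&\db F\\ \partial F&\partial\db F\end{pmatrix}.
\]
Statements containing these symbols are meant for every such $v$. The first lemma is a form of the
familiar curvature inequality for reproducing kernels, cf.\ \cite{CD}.

\begin{lemma}[Taylor polynomials]\label{lem:taylor}
Let $h$ be a smooth p.d.\ kernel near $0$ with Taylor series $\sum H_{\alpha\beta}x^\alpha y^\beta$,
and let $N\in\N$. Then $G(z):=\sum_{|\alpha|,|\beta|\le N}H_{\alpha\beta}z^\alpha\bar z^\beta$
satisfies $\cJ(G)\succeq0$ on $\CC^d$.
\end{lemma}

\begin{proof}
Approximating derivatives by difference quotients shows that the block matrix
$(H_{\alpha\beta})_{|\alpha|,|\beta|\le N}$ is positive semi-definite. Thus $G=\Phi\Phi^*$ for a
matrix polynomial $\Phi$ in $z$, and
$\cJ(G)=\binom{\Phi}{\partial\Phi}\binom{\Phi}{\partial\Phi}^*$.
\end{proof}

The next lemma is the central estimate. Extracting information on spectral subspaces from the
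curvature of a degenerating Hermitian metric is an idea from the work of Uhlenbeck and Yau \cite{UY}
and Simpson \cite{Si}. In our setting the matrices are real and symmetric, and this leads to a
pointwise bound on both sides of the diagonal.

\begin{lemma}[Decay across spectral gaps]\label{lem:decay}
Let $K$ be a smooth function on an open subset of $\CC^d$ whose values are real symmetric $m\times m$
matrices, and let $F:=K^n$. Assume that at some point
\begin{equation}\label{eq:hyp}
 0\prec K\preceq I,\quad\|\partial K\|\le1,\quad\|\partial\db K\|\le1,\quad
 \partial\db F-\partial F\,F^{-1}\,\db F\succeq-F.
\end{equation}
Then, in a real orthonormal eigenbasis of $K$ at this point with eigenvalues
$\lambda_1\ge\dots\ge\lambda_m$,
\[
 |(\partial K)_{ij}|\le4\sqrt{mn}\;e^{-n|\lambda_i-\lambda_j|/2}.
\]
\end{lemma}

\begin{proof}
The matrix $X:=\partial K$ satisfies $X^T=X$ and $\db K=\bar X$. Let $Y:=\partial\db K$. In terms of
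the divided differences of $f(\lambda)=\lambda^n$, the product rule gives
\[
 (\partial F)_{ij}=f[\lambda_i,\lambda_j]X_{ij},\qquad
 (\partial\db F)_{ii}=f'(\lambda_i)Y_{ii}+2\sum_jf[\lambda_i,\lambda_i,\lambda_j]\,|X_{ij}|^2 .
\]
We divide the $i$-th diagonal entry of the last inequality in \eqref{eq:hyp} by $\lambda_i^n$ and
obtain
\begin{equation}\label{eq:row}
 \sum_jw_{ij}|X_{ij}|^2\le1+\frac{nY_{ii}}{\lambda_i}\le\frac{2n}{\lambda_i},\qquad
 w_{ij}:=\frac{t^{-n}-t^n-2n(1-t)}{(\lambda_i-\lambda_j)^2},\quad t:=\frac{\lambda_j}{\lambda_i},
\end{equation}
where $w_{ij}:=n/\lambda_i^2$ if $\lambda_i=\lambda_j$. These numbers satisfy
$w_{ij}+w_{ji}=2n/(\lambda_i\lambda_j)>0$. If $\delta:=\lambda_i-\lambda_j>0$, then
$u:=-n\log t\ge n(1-t)\ge n\delta$, and hence
\[
 \delta^2w_{ij}\ge2(\sinh u-u)\ge2(\sinh n\delta-n\delta)>0 .
\]
For $n\delta\ge1$ the last expression is at least $e^{n\delta}/8$.

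Now let $r<s$ and $\delta:=\lambda_r-\lambda_s\ge1/n$, and sum \eqref{eq:row} over $i\le r$. The
terms with $j\le r$ have a non-negative sum since $|X_{ij}|=|X_{ji}|$, and each term with $j>r$ is
non-negative. Therefore $w_{rs}|X_{rs}|^2\le2mn/\lambda_r\le2mn/\delta$, which together with
$\delta\le1$ yields $|X_{rs}|^2\le16\,mn\,e^{-n\delta}$. For $|\lambda_i-\lambda_j|<1/n$ the assertion
follows from $\|X\|\le1$.
\end{proof}

By integration we obtain a statement that no longer refers to eigenvectors:

\begin{corollary}[Bounded conjugation]\label{cor:conj}
Let $K$ be as above, defined on an open ball $D$, and let \eqref{eq:hyp} hold on a dense subset of
$D$. Put $\rho:=\frac14(mn)^{-3/2}$. Then
\begin{equation}\label{eq:conj}
 \big\|e^{-nK(w)/2}K(z)\,e^{nK(w)/2}\big\|\le e^2\quad\text{for }z,w\in D,\ \|z-w\|\le\rho .
\end{equation}
\end{corollary}

\begin{proof}
Write $z=w+t_0v$ with $\|v\|=1$ and $0\le t_0\le\rho$. Let $U:=e^{nK/2}$ and $U':=\partial U+\db U$.
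Where \eqref{eq:hyp} holds, the entries of $U^{-1}U'$ in an eigenbasis of $K$ are
\[
 \frac{1-e^{-n(\lambda_i-\lambda_j)/2}}{\lambda_i-\lambda_j}\,(X_{ij}+\bar X_{ij}),
\]
with the quotient read as $n/2$ if $\lambda_i=\lambda_j$. The quotient is at most
$\frac n2e^{n|\lambda_i-\lambda_j|/2}$, so by Lemma~\ref{lem:decay} the entries are bounded by
$4n\sqrt{mn}$. Thus $\|U^{-1}U'\|\le1/\rho$, and by continuity this holds on all of $D$. The matrix
$W(t):=U(w)^{-1}U(w+tv)$ satisfies $W(0)=I$, $W'=WU^{-1}U'$ and $(W^{-1})'=-U^{-1}U'W^{-1}$.
Gr\"onwall's inequality gives $\|W(t_0)^{\pm1}\|\le e$. As $K(z)$ commutes with $U(z)$, the matrix in
\eqref{eq:conj} equals $W(t_0)K(z)W(t_0)^{-1}$.
\end{proof}

The invertibility required in \eqref{eq:hyp} is no restriction:

\begin{lemma}[Common null space]\label{lem:null}
Let $k$ be a symmetric p.d.\ kernel of class $\cC_\omega$ with $\omega$ quasi-analytic, and let
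$x_0$ maximize $\rank k(x,x)$. If $k(x_0,x_0)v=0$, then $k(x,y)v=0$ for all $x,y\in\Omega$.
\end{lemma}

\begin{proof}
Positive definiteness gives $\nul k(y,y)\subset\nul k(x,y)$ for all $x,y$. By symmetry,
$\nul k(x_0,y)$ thus contains both $\nul k(y,y)$ and $\nul k(x_0,x_0)$. For $y$ near $x_0$ we have
$\rank k(x_0,y)\ge\rank k(x_0,x_0)\ge\rank k(y,y)$, so the three spaces coincide. Hence $k(x,y)v=0$
for these $y$ and all $x$, and Theorem~\ref{thm:DC} applies.
\end{proof}

We can now prove a converse of \cite[Corollary 3.10]{WSH}. The Taylor series of $k$ may diverge, so
we truncate it at an order that grows with $n$ and work on a ball that shrinks with $n$.

\begin{theorem}[Infinitely many powers force commutativity]\label{thm:rigid}
Let $\omega$ be quasi-analytic and let $k$ be a symmetric p.d.\ kernel of class $\cC_\omega$ on
$\Omega$. If $S(k)$ is infinite, then $k$ is commutative. In particular $k$ is uncoupled and
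$S(k)=\N$.
\end{theorem}

\begin{proof}
As the values of $k$ are symmetric, $\R^m$ is an orthogonal sum of minimal common invariant
subspaces, and the restriction of $k$ to each of them satisfies the assumptions. We must show that
they are one-dimensional. So suppose that $m\ge2$ and that the values of $k$ have no non-trivial
common invariant subspace.

\emph{Normalization.} By Lemma~\ref{lem:null}, $k(x_0,x_0)\succ0$ for some $x_0$, which we move to
$0$. Let $\sum A_{\alpha\beta}x^\alpha y^\beta$ be the Taylor series of $k$. The matrices
$A_{\alpha\beta}=A_{\beta\alpha}$ are real and symmetric, and for $\ell\geq1$
\[
 a_\ell:=\sum_{|\alpha|+|\beta|=\ell}\|A_{\alpha\beta}\|
 \le\frac{(2d)^\ell}{\ell!}\big(C\ell\,\omega(\ell)\big)^\ell\le\big(2deC\omega(\ell)\big)^\ell .
\]
After scaling $k$ and its variables we may assume $a_\ell\le\omega(\ell)^\ell$, $a_1,a_2\le\frac12$
and $2\mu I\preceq A_{00}\preceq\frac12I$ for some $\mu>0$. By Theorem~\ref{thm:DC}, some
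$A_{\alpha\beta}$ is not a multiple of $I$. Let $q\ge0$ be the least degree $|\alpha|+|\beta|$ at
which this happens. By homogeneity there is $z_0\in\CC^d$ with $\|z_0\|=\frac12$ such that the real
symmetric matrix $T:=\sum_{|\alpha|+|\beta|=q}A_{\alpha\beta}z_0^\alpha\bar z_0^\beta$ is not a
multiple of $I$.

\emph{Truncation.} From now on $n\to\infty$ in $S(k)$. Put
\[
 \sigma:=\frac1{q+1},\quad r:=n^{-\sigma},\quad R:=\omega(2n),\quad
 K_n(z):=\sum_{|\alpha|+|\beta|\le n}A_{\alpha\beta}z^\alpha\bar z^\beta,
\]
and $D_n:=\{\|z\|<r\}$. The values of $K_n$ are real and symmetric, and $R=n^{o(1)}$ by
\eqref{eq:subpoly}. For fixed $\alpha,\beta$ and $j:=|\alpha|+|\beta|$,
\begin{equation}\label{eq:conv}
 \sup_{D_n}\big\|\partial_z^\alpha\partial_{\bar z}^\beta K_n-\alpha!\beta!A_{\alpha\beta}\big\|
 \le\sum_{\ell>j}\ell^jR^\ell r^{\ell-j}=O(R^{j+1}r)\to0 .
\end{equation}
For large $n$, therefore, $K_n\succeq\mu I$ and the first three conditions in \eqref{eq:hyp} hold on
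$D_n$.

To check the fourth, let $F:=K_n^n$ and let $G$ be the polynomial of Lemma~\ref{lem:taylor} for
$h=k^n$ and $N=n$. Then $F$ and $G$ have the same terms of degree at most $n$. Both involve only
matrices $A_{\alpha\beta}$ of degree at most $2n$. So in either of them the norms of the coefficients
of degree $\ell>n$ add up to at most the coefficient of $t^\ell$ in $(1-Rt)^{-n}$, which is
$\binom{n+\ell-1}{\ell}R^\ell\le(4R)^\ell$. For large $n$ we get, on $D_n$,
\[
 \|\cJ(F)-\cJ(G)\|\le4\sum_{\ell>n}\ell^2(4R)^\ell r^{\ell-2}\le n^{-\sigma n/2},
\]
and hence $\cJ(F)\succeq-n^{-\sigma n/2}I$. We test this with vectors $(-F^{-1}\db F\,u,\,u)$. Since
$F\succeq\mu^nI$ and $\|\db F\|\le n$, for large $n$
\[
 \partial\db F-\partial F\,F^{-1}\,\db F\succeq-n^{-\sigma n/2}(1+n^2\mu^{-2n})I
 \succeq-\mu^nI\succeq-F .
\]
Thus Corollary~\ref{cor:conj} applies to $K_n$ on $D_n$.

\emph{An invariant subspace.} At $w_n:=rz_0$ we have
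\[
 K_n(w_n)=s_nI+r^q\big(T+O(R^{q+1}r)\big)
\]
with $s_n\in\R$. Let $E\ne0,I$ be the orthogonal projection onto the top eigenspace of $T$, and let
$E_n$ be the spectral projection of $K_n(w_n)$ for its $\rank E$ largest eigenvalues. Then
$E_n\to E$, and for large $n$ these eigenvalues exceed the others by at least $2\gamma r^q$ with a
fixed $\gamma>0$. The ball $B_n$ of radius $\rho$ about $w_n$ lies in $D_n$, and $nr^q=n^\sigma$.
Hence \eqref{eq:conj} gives
\[
 \|(I-E_n)K_n(z)E_n\|\le e^2\exp(-\gamma n^\sigma),\qquad z\in B_n .
\]
Fix $J\in\N$. By \eqref{eq:conv} the derivatives of order $J+1$ of $(I-E_n)K_nE_n$ are bounded on
$B_n$, uniformly in $n$. So its Taylor polynomial of degree $J$ at $w_n$ is $O(\rho^{J+1})$ on $B_n$.
Rescaling $B_n$ to the unit ball and using the equivalence of norms on polynomials of degree at most
$J$, we see that the coefficients of degree $j\le J$ are $O(\rho^{J+1-j})$ and tend to zero. By
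\eqref{eq:conv} they also tend to $(I-E)A_{\alpha\beta}E$. As $J$ is arbitrary, the Taylor series of
$(I-E)kE$ vanishes, and $(I-E)kE=0$ by Theorem~\ref{thm:DC}. So $\ran E$ is a non-trivial common
invariant subspace, a contradiction.
\end{proof}

Theorems~\ref{thm:real} and \ref{thm:rigid}, together with the kernel $e^{-\|x-y\|^2}I$, give the
classification:

\begin{corollary}[Classification of exponent sets]\label{cor:class}
Let $m\ge2$, $d\ge1$ and let $\omega$ be a weight. The exponent sets of the symmetric p.d.\
$m\times m$ kernels of class $\cC_\omega$ on $\R^d$ are exactly
\begin{itemize}
\item[i)] all subsets of $\N$ containing $1$, if $\omega$ is not quasi-analytic,
\item[ii)] the finite subsets containing $1$, and $\N$ itself, if $\omega$ is quasi-analytic.
\end{itemize}
Each of them is attained by a translation invariant uncoupled kernel. Moreover, $S(k)=\N$ implies
commutativity for all such kernels of class $\cC_\omega$ if and only if $\omega$ is quasi-analytic.
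\end{corollary}

\begin{remark}\label{rem:fixed}
The growing order of truncation cannot be avoided, even for polynomial kernels. Let $A,B\succeq0$ not
commute and let $k(x,y)=I+tI+t^2A+t^3B$ with $t=xy$. For each fixed $j$ the coefficient of $t^j$ in
$k^n$ is $\binom njI+O(n^{j-1})$, which is positive definite for all large $n$. Nevertheless $S(k)$
is finite. The symmetry of $k$ is needed as well: for $u(x)=(1,x)^T$ the values of
$k(x,y)=u(x)u(y)^T$ do not commute, but $k^n(x,y)=(1+xy)^{n-1}k(x,y)$ is always p.d.
\end{remark}

\subsection{Bounds for separable kernels}

For separable kernels with analytic scalar factors, Corollary~\ref{cor:conj} yields information from
a single exponent.

\begin{theorem}[One power forces approximate commutativity]\label{thm:stable}
Let $k_1,\dots,k_p$ be linearly independent real-analytic scalar-valued kernels on $\Omega$. There is
a constant $C$, depending only on these kernels, with the following property. Let $m,n\ge2$, let
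$Q_1,\dots,Q_p\in\R^{m\times m}$ be symmetric with $\|Q_i\|\le1$, and assume that $k=\sum_ik_iQ_i$
and $k^n$ are p.d. Then
\begin{itemize}
\item[i)] $\|[Q_i,Q_j]\|\le C\,\dfrac{\log(mn)}n$ for all $i,j$,
\item[ii)] there are commuting symmetric matrices $\tilde Q_i$ with
$\|Q_i-\tilde Q_i\|\le Cm\,\dfrac{\log(mn)}n$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
We discard the common null space of the $Q_i$; if fewer than two dimensions remain, there is nothing
to prove. By Lemma~\ref{lem:null} and linear independence, $\det k$ is then not identically zero.
After a translation and a dilation, the Taylor series of the $k_i$ at $0$ converge absolutely on the
polydisc of radius $2$. On the unit ball $D\subset\CC^d$ they define real-valued functions
$\kappa_i(z):=k_i(z,\bar z)$, which are real-analytic and linearly independent. Multiplying all $k_i$
by a small constant, we may assume that $\sum_i|\kappa_i|$, $\sum_i|\partial\kappa_i|$ and
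$\sum_i|\partial\db\kappa_i|$ are at most $1$ on $D$. These normalizations do not depend on the $Q_i$.

Let $K:=\sum_i\kappa_iQ_i$. Letting $N\to\infty$ in Lemma~\ref{lem:taylor} gives $K\succeq0$ and
$\cJ(K^n)\succeq0$. The real-analytic function $\det K$ is not identically zero, so $K\succ0$ on a
dense set. There \eqref{eq:hyp} follows by taking a Schur complement. Hence \eqref{eq:conj} holds.

Fix $w_1,\dots,w_p\in D$ such that $(\kappa_i(w_j))_{i,j}$ is invertible, and let $H_j:=K(w_j)$. Then
$0\preceq H_j\preceq I$, and the $Q_i$ are fixed linear combinations of the $H_j$. It suffices to
prove i) and ii) for the $H_j$. By analyticity there is a $J$ such that, at each $w_j$, the Taylor
polynomials of degree $J$ of $\kappa_1,\dots,\kappa_p$ are linearly independent. Taylor's formula
then provides $C_0$ and $t_0\in(0,1]$ such that
\[
 \sum_i|a_i|\le C_0t^{-J}\sup_{\|z-w_j\|\le t}\Big|\sum_ia_i\kappa_i(z)\Big|
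 \quad\text{for }a\in\R^p,\ 0<t\le t_0 ,
\]
where the balls lie in $D$. We take $t=t_0\rho$ and $a_i=u^Te^{-nH_j/2}Q_ie^{nH_j/2}u'$ with unit
vectors $u,u'$. By \eqref{eq:conj} there is $C_1\ge1$, depending only on the $k_i$, with
\begin{equation}\label{eq:M}
 \big\|e^{-nH_j/2}H_l\,e^{nH_j/2}\big\|\le M:=(mn)^{C_1}\quad\text{for all }j,l.
\end{equation}

i) The norm of the entire function $\phi(\zeta):=e^{-\zeta H_j}H_le^{\zeta H_j}$ depends only on
$|\mathrm{Re}\,\zeta|$. It is at most $1$ for $\mathrm{Re}\,\zeta=0$ and at most $M$ for
$|\mathrm{Re}\,\zeta|=n/2$. By the three lines theorem, $\|\phi(\zeta)\|\le e$ for
$|\zeta|\le n/(2\log M)$. Cauchy's estimate gives $\|[H_l,H_j]\|=\|\phi'(0)\|\le2e\log M/n$.

ii) Let $\delta:=\Lambda\log(mn)/n$ with $\Lambda\ge1$, so that $\delta\ge1/n$. We cut the spectrum of
$H_j$ into clusters at all gaps of length at least $\delta$ and replace each eigenvalue by the least
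one in its cluster. The resulting matrix $\hat H_j$ satisfies $\|\hat H_j\|\le1$ and
$\|H_j-\hat H_j\|\le m\delta$, and its distinct eigenvalues are at least $1/n$ apart. In an
eigenbasis of $H_j$, the entries of the symmetric matrix $H_l$ that connect different clusters are
bounded by $Me^{-n\delta/2}$, by \eqref{eq:M}. Thus $\|[\hat H_j,H_l]\|_F\le mMe^{-n\delta/2}$.
Comparing entries in an eigenbasis of $H_l$ shows $\|[B,\hat H_l]\|_F\le n\|[B,H_l]\|_F$ for every
$B$. Hence
\[
 \|[\hat H_j,\hat H_l]\|_F\le\eta:=(mn)^{C_1+1-\Lambda/2}.
\]
By the lemma in the appendix there are commuting symmetric $G_j$ with
$\|G_j-\hat H_j\|\le(6pn)^p\eta$. This is at most $1/n$ if $\Lambda$ is large in terms of $p$ and
$C_1$, and then $\|G_j-H_j\|\le(m+1)\delta$.
\end{proof}

At the cost of a factor $2$ we may replace $\tilde Q_i$ by the diagonal part of $Q_i$ in a common
eigenbasis of the $\tilde Q_i$. Then $\sum_ik_i\tilde Q_i$ is a commutative p.d.\ kernel. For
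$k_1=1$ and $k_2=xy$ the theorem is a quantitative counterpart of \cite[Theorem A]{DK} for real
matrices: if $0\preceq A,B\preceq I$ and all coefficients of one polynomial $(A+tB)^n$ are positive
semi-definite, then $\|[A,B]\|\le C\log(mn)/n$ with an absolute constant.

For fixed $m$, the rate in ii) cannot be improved for any pair of p.d.\ scalar-valued kernels. In
particular the logarithm is necessary:

\begin{theorem}[Optimality of the rate]\label{thm:sharp}
For every $n\ge2$ there are positive definite $Q_1,Q_2\in\R^{2\times2}$ of norm $1$ such that
$\{1,\dots,n\}\subset S(k_1Q_1+k_2Q_2)$ for all scalar-valued p.d.\ kernels $k_1,k_2$, while
\[
 \max_{i=1,2}\|Q_i-\tilde Q_i\|\ge\frac{\log n}{10\,n}
\]
for all commuting symmetric $\tilde Q_1,\tilde Q_2$.
\end{theorem}

\begin{proof}
Let $\varepsilon:=\log n/(6n)<1/16$ and $Q_i:=B_i/(1+\varepsilon)$, where
\[
 B_1:=\begin{pmatrix}1+\varepsilon&0\\0&1-\varepsilon\end{pmatrix},\qquad
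 B_2:=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix}.
\]
Every orthonormal basis $u,u'$ of $\R^2$ satisfies $(u^TB_1u')^2+(u^TB_2u')^2=\varepsilon^2$. Taking a
common eigenbasis of $\tilde Q_1,\tilde Q_2$ gives the lower bound
$\varepsilon/(\sqrt2(1+\varepsilon))\ge\log n/(10n)$.

Let $0\le j\le\nu\le n$, and let $X_1,\dots,X_\nu$ be a uniformly random arrangement of $j$ copies of
$B_1$ and $\nu-j$ copies of $B_2$. The coefficient of the p.d.\ kernel $k_1^jk_2^{\nu-j}$ in the
expansion of $(k_1B_1+k_2B_2)^\nu$ is the symmetric matrix
$\binom\nu j\,\mathbb E(X_1\cdots X_\nu)$. It suffices to show that it is positive semi-definite.

Write $X_l=B+\xi_l\Delta$ with $B:=\mathbb EX_l$ and $\Delta:=B_1-B_2$, and let
$s_l:=\xi_1+\dots+\xi_l$. Then $s_\nu=0$, and $s_l$ is a centered hypergeometric variable, so
$\mathbb E|s_l|\le\sqrt n/2$. Telescoping and summation by parts give
\begin{align*}
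 X_1\cdots X_\nu-B^\nu&=\sum_{l=1}^\nu\xi_l\,X_1\cdots X_{l-1}\Delta B^{\nu-l}\\
 &=\sum_{l=1}^{\nu-1}s_l\,X_1\cdots X_{l-1}(\Delta B-X_l\Delta)B^{\nu-l-1}.
\end{align*}
As $\|\Delta\|=\sqrt2\,\varepsilon$ and $\|B-I\|,\|X_l-I\|\le\varepsilon$, we have
$\|\Delta B-X_l\Delta\|\le2\sqrt2\,\varepsilon^2$. Hence
\[
 \|\mathbb E(X_1\cdots X_\nu)-B^\nu\|\le\sqrt2\,n^{3/2}\varepsilon^2(1+\varepsilon)^n,
 \qquad B^\nu\succeq(1-\varepsilon)^nI .
\]
Finally, $\log\frac{1+\varepsilon}{1-\varepsilon}\le2.01\,\varepsilon$ and
$\max_{x\ge0}x^2e^{-0.165x}<20$, so that
\[
 \sqrt2\,n^{3/2}\varepsilon^2\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^n
 \le\frac{\sqrt2}{36}(\log n)^2\,n^{-0.165}<1. \qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

We return to matrices $Q_1,Q_2$ as in \eqref{eq:pair} with $Q=Q_1+Q_2\succ0$, and consider
$k(x,y)=\phi_1(x-y)Q_1+\phi_2(x-y)Q_2$ for continuous even p.d.\ functions with $\phi_i(0)=1$.

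\subsection{Example 1}

In our construction of infinite exponent sets, $\phi_1$ and $\phi_2$ agree near the origin. This is
necessary, whatever their smoothness, as the following argument in the spirit of \cite{Ol,DK} shows.

Let $S(k)$ be infinite and let $B:=k(x,0)$, which is positive definite for small $x$. The Gramian on
$\{0,x\}$ gives $B^n\preceq Q^n$ for $n\in S(k)$. Fix a number $t$ in each gap between consecutive
eigenvalues of $Q$. If $v$ lies in the spectral subspace of $Q$ for $[0,t]$, then
$v^TB^nv\le t^n\|v\|^2$ for infinitely many $n$, so $v$ lies in the corresponding subspace of $B$. For
small $x$ the two subspaces have the same dimension and hence coincide. Thus
$0=[Q,B]=(\phi_1(x)-\phi_2(x))[Q,Q_1]$, and $\phi_1(x)=\phi_2(x)$.

Consequently $S(k)$ is finite whenever $\phi_1,\phi_2$ are two different Mat\'ern or Wendland
functions, since these differ in every neighborhood of the origin.

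\subsection{Example 2}

For Gaussians $\phi_i(x)=e^{-\varepsilon_i\|x\|^2}$ with $0<\varepsilon_1<\varepsilon_2$ we even have
$S(k)=\{1\}$. This applies to the kernel in \cite[Example 3.8]{WSH}, whose square was found there to
be indefinite by computing an eigenvalue.

Let $n\ge2$, let $W_j$ be the coefficient of $t^j$ in $(Q_2+tQ_1)^n$, and let
$s_j:=j\varepsilon_1+(n-j)\varepsilon_2$. The Fourier transform of $k(\cdot,0)^n$ is
\[
 \Sigma(\xi)=\sum_{j=0}^n(\pi/s_j)^{d/2}e^{-\tau/s_j}W_j,\qquad\tau:=\|\xi\|^2/4 .
\]
Since $Q_1$ is injective on $\nul Q_2$, a space of dimension $\rank Q_1$, it maps this space onto
$\ran Q_1$. So there is $v\in\nul Q_2$ with $Q_2Q_1v\ne0$. Then $W_0v=0$,
$u:=W_1v=Q_2^{n-1}Q_1v\ne0$ and $v^TW_1v=0$. As $\tau\to\infty$,
\[
 u^T\Sigma u=O(e^{-\tau/s_0}),\qquad v^T\Sigma v=O(e^{-\tau/s_2}),\qquad
 u^T\Sigma v\sim(\pi/s_1)^{d/2}\|u\|^2e^{-\tau/s_1}.
\]
Because $2/s_1<1/s_0+1/s_2$, the Cauchy--Schwarz inequality fails for $\Sigma(\xi)$ when $\xi$ is
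large. By Bochner's theorem $k^n$ is not p.d.

\section{Conclusion}

We have classified the exponent sets of symmetric matrix-valued kernels. Below the quasi-analytic
threshold they are subject to no restriction, and every uncoupled pair of non-orthogonal coefficient
matrices produces all of them. For quasi-analytic kernels, the commutativity condition of \cite{WSH}
is necessary as soon as infinitely many powers are positive definite. For analytic separable kernels
of fixed size, one such power gives commutativity up to an error of the optimal order $\log n/n$.

Our kernels with prescribed exponent sets are radial only for $d=1$, and we do not know whether
radial uncoupled examples exist for $d\ge2$. The best dependence on $m$ in Theorem~\ref{thm:stable}
also remains open.

\appendix
\section*{Appendix}

The following lemma uses the usual block-diagonalization argument for almost commuting matrices,
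cf.\ \cite{PS}.

\begin{lemma*}
Let $\hat H_1,\dots,\hat H_p$ be symmetric matrices of norm at most $1$, each of whose distinct
eigenvalues are at least $1/n$ apart. If $\|[\hat H_j,\hat H_l]\|_F\le\eta$ for all $j,l$, then there
are commuting symmetric $G_1,\dots,G_p$ with $\|G_j-\hat H_j\|_F\le(6pn)^p\eta$.
\end{lemma*}

\begin{proof}
Let $\eta_j:=(6pn)^j\eta$ and $G_1:=\hat H_1$. Assume that $G_1,\dots,G_j$ commute, that $G_i$ has
the same eigenvalues as $\hat H_i$, and that $\|G_i-\hat H_i\|_F\le\eta_j$ for $i\le j$. Then
$\|[G_i,\hat H_{j+1}]\|_F\le\eta+2\eta_j\le3\eta_j$. Let $B$ arise from $\hat H_{j+1}$ by deleting all
blocks that connect different joint eigenspaces of $G_1,\dots,G_j$. On two such spaces the
eigenvalues of some $G_i$ differ by at least $1/n$, so
\[
 \|B-\hat H_{j+1}\|_F\le n\sum_{i\le j}\|[G_i,\hat H_{j+1}]\|_F\le3pn\,\eta_j .
\]
In a common eigenbasis of $G_1,\dots,G_j,B$ we replace the ordered eigenvalues of $B$ by those of
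$\hat H_{j+1}$ and call the result $G_{j+1}$. The Hoffman--Wielandt inequality \cite{Bh} gives
$\|G_{j+1}-B\|_F\le\|B-\hat H_{j+1}\|_F$. Hence $\|G_{j+1}-\hat H_{j+1}\|_F\le\eta_{j+1}$, which
completes the induction.
\end{proof}

\end{document}
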